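# Iteratively Reweighted Kernel Classifiers with Nearly Optimal Robustness to Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

**Robust support vector machines are usually computed by reweighting the training examples. This letter asks how much robustness reweighting can provide. Suppose that a fraction $\varepsilon$ of the labels of a smooth kernel classifier is corrupted in an arbitrary way. We show that weights computed from margins can stall at an error of order $\sqrt\varepsilon$, whatever convex or nonconvex loss they come from. We then propose weights computed from the position of the current decision boundary in the input space. For every kernel and every target with a nondegenerate boundary, they yield a kernel classifier with error $\varepsilon\exp(O(\sqrt{\log(1/\varepsilon)}))=\varepsilon^{1-o(1)}$ after polynomially many steps. If the inputs have a known smooth density, such as the gaussian, the bound does not depend on the dimension. If the density is unknown and log-Lipschitz, the bound is linear in the dimension. Finally, we prove that the factor $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ is the best possible for population-level reweighting schemes driven by their own iterates.**

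## 1 Introduction and Motivation

Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) introduced robust support vector classifiers (RSVC) with smooth nonconvex losses and computed them by solving a sequence of weighted L2-SVM problems. They explained the robustness of RSVC through the weights, which are small for badly misclassified examples. They also observed that local optima make it hard to quantify this robustness.

We study the quantitative question. Suppose that some function in the reproducing kernel Hilbert space (RKHS) has misclassification error at most $\varepsilon$, and that nothing is known about where its errors lie. How close to $\varepsilon$ can a reweighting algorithm come?

**1.1 Guarantees under Arbitrary Label Noise.** Convex losses are sensitive to label noise (Long & Servedio, 2010), and no choice of kernel repairs this at polynomial cost (Daniely, Linial, & Shalev-Shwartz, 2014). If the target has mass $O(t)$ within margin $t$, convex risk minimization attains an error of order $\sqrt\varepsilon$, up to logarithms (Frei, Cao, & Gu, 2021). For logistic regression this order is sharp (Ji, Ahn, Awasthi, Kale, & Karp, 2022).

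Better polynomial-time bounds are known for special classes. For linear classifiers and log-concave inputs, error $O(\varepsilon)$ is reached by localization (Awasthi, Balcan, & Long, 2017) or by a nonconvex loss (Diakonikolas, Kontonis, Tzamos, & Zarifis, 2020); see Zheng (2026) for the affine case. For polynomials of fixed degree $k$ and gaussian inputs, the bound $\varepsilon^{\Omega(1/k)}$ of Diakonikolas, Kane, and Stewart (2018) was improved to $O_{c,k}(\varepsilon^{1-c})$, for every $c>0$, by Diakonikolas, Kane, Kontonis, Liu, and Zarifis (2024).

The last result is the closest to ours. It combines a localized perceptron with a decomposition theory specific to polynomials. It also covers degenerate polynomials and corrupted inputs, which we do not.

For general smooth boundaries and gaussian inputs in $\mathbb R^d$, polynomial regression attains error $O(\varepsilon)$, but in time $d^{\mathrm{poly}(1/\varepsilon)}$ (Klivans, O'Donnell, & Servedio, 2008). We know of no polynomial-time bound below $\sqrt\varepsilon$ that holds for general kernels.

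**1.2 Weights That Favor the Decision Boundary.** Weights inversely proportional to the margin are a standard tool for linear classifiers under bounded random noise (Chen, Koehler, Moitra, & Yau, 2020; Chandrasekaran, Kontonis, Stavropoulos, & Tian, 2024). For a nonlinear function, however, a small margin does not mean that the boundary is near. Weights based on input-space distance have been used heuristically in adversarial training (Zhang et al., 2021).

We measure distance along a short random curve through each example. For gaussian inputs the curves are the rotations used by Kane (2011) to bound noise sensitivity. For other known densities they are the trajectories of Hamiltonian Monte Carlo (Neal, 2011).

**1.3 Our Approach and Contributions.** Along each curve we fit a single step to the signs of the current classifier. We then weight the example by a power of its distance from that step. Our contributions are as follows:

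- We prove that whenever these weights give outliers a large influence, the true mistakes of the current classifier have a larger one (lemma 2). Nothing is assumed about the current classifier.
- We deduce that every fixed point of the reweighted SVM has error $\varepsilon^{1-o(1)}$ (theorem 1). Our main result is that a weighted kernel perceptron attains the same bound after polynomially many steps (theorem 2).
- We prove two lower bounds at the population level (theorem 3). Margin-based weights, including those of RSVC, can stall at order $\sqrt\varepsilon$. No weights computed from the labels and the shape of earlier iterates improve on $\varepsilon\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.

Section 2 defines the weights, and section 3 establishes their properties. Section 4 gives the algorithm and its analysis. Section 5 contains the lower bounds, and section 6 concludes.

## 2 Proposed Reweighted Kernel Classifier

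**2.1 Setting.** Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, and let $\mu$ be the law of $X$. We write $\mathcal R(f)=\mathbb P(Y\ne\operatorname{sgn}f(X))$, where $\operatorname{sgn}0=1$. Let $\mathcal K$ be a Mercer kernel with RKHS $\mathcal H_{\mathcal K}$, scaled so that $\mathbb E\,\mathcal K(X,X)\le1$. An offset can be included by adding a constant to the kernel. The letters $C$ and $c$ denote positive absolute constants.

The method has two parameters, $\varepsilon\in(0,e^{-4}]$ and $\kappa\in(0,1]$. Throughout, we set
$$p=\log(1/\varepsilon),\qquad a=p^{-1/2}\le\tfrac12,\qquad M=100^{1/a},\qquad N=\lceil1/\varepsilon\rceil .$$

**Assumption 1.** The measure $\mu$ has a density $e^{-V}$, and one of the following holds:

- *Case A.* $V$ is twice continuously differentiable, bounded below, and known. We set $L=\nu=1$.
- *Case B.* $V$ is $L$-Lipschitz with $L\ge1$, and only $L$ is known. We set $\nu=d^{-1/2}$.

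Put $\Lambda=L/\nu^2$, so that $\Lambda=1$ in case A and $\Lambda=Ld$ in case B. Neither case requires log-concavity. We measure the smoothness of a function $g$ by
$$S_g=\begin{cases}|g|+|\nabla g|+\|\nabla^2g\|_F+|\Delta g-\nabla V\cdot\nabla g|,&\text{in case A},\\ |g|+|\nabla g|+\|\nabla^2g\|_{\rm op},&\text{in case B}.\end{cases}$$

**Assumption 2.** There is a twice continuously differentiable $g\in\mathcal H_{\mathcal K}$ with $\mathcal R(g)\le\varepsilon$ and $\|S_g\|_{L^p(\mu)}\le1$.

Once the last norm is finite, bounding it by 1 only fixes the scale of $g$. No smoothness is required of the other functions in $\mathcal H_{\mathcal K}$. Our bounds contain the mass of the degenerate part of the boundary,
$$\zeta=\mu\{x:\ |g(x)|<\kappa\ \text{ and }\ |\nabla g(x)|<\kappa\}.$$
It vanishes if $g$ crosses zero with slope at least $\kappa$ in the sense that $|\nabla g|\ge\kappa$ wherever $|g|<\kappa$. It is also small for generic targets. If a term $w\cdot x$ with $w\sim\mathcal N(0,4\kappa^2I/d)$ is added to any $g$, Anderson's inequality gives $\mathbb E\zeta\le\mathbb P(|w|<\kappa)\le e^{-0.3d}$.

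**2.2 A Family of Geometric Weights.** Let $s=\kappa\nu/(24pL)$ and $\theta_i=si/N$.

**Definition 1 (Probe).** *Independently of $(X,Y)$ and of each other, draw $J$ uniformly from $\{1,\dots,N\}$ and a direction $\xi$, which is standard gaussian in case A and uniform on the unit sphere in case B. The probe is the curve $Z:[0,s]\to\mathbb R^d$ with $Z(\theta_J)=X$, $Z'(\theta_J)=\xi$, and*
$$Z''=-\nabla V(Z)\ \text{ in case A},\qquad Z''=0\ \text{ in case B}.$$
*We write $Z_i=Z(\theta_i)$.*

In case B the probe is a segment. For standard gaussian inputs, it is $Z(\theta)=X\cos(\theta-\theta_J)+\xi\sin(\theta-\theta_J)$.

A *step* with cut $\tau\in\{0,\dots,N\}$ and orientation $b\in\{\pm1\}$ is the sequence $h$ with $h_i=-b$ for $i\le\tau$ and $h_i=b$ for $i>\tau$.

**Definition 2 (Weights).** *Given a function $f$, let $\sigma_i=\operatorname{sgn}f(Z_i)$. Let $h$ be a step closest to $\sigma$ in Hamming distance, with ties broken by a fixed rule, and let $\tau$ be its cut. Put*
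$$r=\min\{\tau,N-\tau\},\qquad k_i=\left|i-\tau-\tfrac12\right|+\tfrac12,\qquad \omega_i=1+\Big(\frac r{k_i}\Big)^{1-a}.$$
*The weight of the example $X$ is $\omega_f=\omega_J$.*

Here $k_i\in\{1,2,\dots\}$ is the rank of $i$ on its side of the cut, and $1\le\omega_f\le N$. The weight uses no labels. Each probe has only one cut, so a classifier does not collect extra weight by having many wiggles.

**2.3 Connection with the Weighted SVM.** We call $f$ a *fixed point* with regularization parameter $\lambda>0$ if it solves the weighted SVM problem defined by its own weights:
$$f=\operatorname*{argmin}_{f'\in\mathcal H_{\mathcal K}}\ \mathbb E\big[\omega_f\,(1-Yf'(X))_+\big]+\lambda\|f'\|_{\mathcal K}^2. \tag{2.1}$$
The stationary points of RSVC are fixed points of the same kind, with weights that depend only on $Yf(X)$.

## 3 Properties of the Proposed Classifier

Assumptions 1 and 2 are in force in sections 3 and 4. We condition on the probe, which reduces the analysis to two inequalities for finite sequences. Let
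$$\pi_i=\mathbb P(J=i\mid Z),\qquad G_i=N\pi_i\,g(Z_i),\qquad \rho=\frac{\kappa\nu s}{32}=\frac{\kappa^2}{768\,p\Lambda}.$$
We call $G$ *transversal* if there are $t_0\in[N/4,3N/4]$, $b\in\{\pm1\}$, and numbers $c_i\ge\rho$ such that $G_i=b\,c_i(i-t_0)/N$ for all $i$. The following lemma is proved in the appendix.

**Lemma 1.** *The probe has the following properties:*

1. *$1/2\le N\pi_i\le2$ for all $i$.*
2. *There is a function $B$ of $Z$, with $\|B\|_{L^p}\le10p$, such that $|G_i|\le B$ and $|G_{i+1}-G_i|\le B/N$ for all $i$.*
3. *Every measurable $Q\subset\{|g|<\rho,\ |\nabla g|\ge\kappa\}$ satisfies*
$$\mu(Q)\le50\,\big(\mathbb P(X\in Q,\ G\text{ transversal})+\varepsilon\big).$$

For a measurable function $f$, define
$$D=\{i:\sigma_i\ne\operatorname{sgn}G_i\},\qquad I=\sum_{i\in D}\omega_i|G_i|.$$
The numbers $\omega_1,\dots,\omega_N$ are determined by $f$ and $Z$. Hence the weighted error of $f$ is
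$$\mathcal I(f):=\mathbb E\big[\omega_f\,|g(X)|\,\mathbf 1\{\operatorname{sgn}f(X)\ne\operatorname{sgn}g(X)\}\big]=\mathbb E[I/N]. \tag{3.1}$$

**3.1 Robustness from a Weighted Viewpoint.** The next lemma is the central step. The set $E$ plays the role of the outliers on one probe.

**Lemma 2.** *For every sign sequence $\sigma$ and every $E\subset\{1,\dots,N\}$,*
$$\sum_{i\in E}\omega_i|G_i|\le\frac I4+MB|E|.$$

**Proof.** The claim is immediate if $r=0$, $B=0$, or $E$ is empty, so we exclude these cases. Put $\gamma=|G_\tau|$ and $v_k=(r/k)^{1-a}$. Then $|G_i-G_\tau|\le Bk_i/N$ and $kv_k\le N$ for $k\le N$. Each rank occurs at most twice, $v_k$ is decreasing, and $\sum_{k\le n}k^{a-1}\le n^a/a$. Therefore
$$\sum_{i\in E}\omega_i|G_i|\le B|E|+\sum_{i\in E}v_{k_i}\Big(\gamma+\frac{Bk_i}N\Big)\le2B|E|+W,\qquad W:=\frac{2\gamma r^{1-a}|E|^a}{a}.$$
Let $q=\min\{r,\ \gamma N/(2B)\}$. We distinguish two cases.

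Suppose first that $q\ge33^{1/a}|E|$. If $k_i\le q$, then $G_i$ has the sign of $G_\tau$ and $|G_i|\ge\gamma/2$. Consider the side of the cut on which $h$ has the opposite sign. For each integer $k\le q$, at least $k/2$ of the first $k$ indices on this side satisfy $\sigma_i=h_i$. Otherwise, moving the cut past them would give a step closer to $\sigma$. These indices belong to $D$. Since $v_k$ is decreasing, summation by parts gives
$$I\ge\frac\gamma4\sum_{k\le q}v_k\ge\frac{\gamma r^{1-a}(q^a-1)}{4a}\ge\frac{8\gamma r^{1-a}|E|^a}{a}=4W,$$
which proves the claim.

Suppose now that $q<33^{1/a}|E|$. If $q=r$, then $\gamma\le B$ gives $\gamma r^{1-a}|E|^a\le33^{1/a}B|E|$. If $q=\gamma N/(2B)$, then $\gamma r^{1-a}|E|^a\le\gamma N\le2\cdot33^{1/a}B|E|$. In both cases,
$$2B|E|+W\le\Big(2+\frac4a\,33^{1/a}\Big)B|E|\le100^{1/a}B|E|,$$
where the last inequality uses $1/a\ge2$. $\square$

It follows that the weighted mistakes of any classifier point toward $g$, unless its weighted error is already small.

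**Proposition 1.** *Let $f$ be measurable. Let $\alpha\in[0,1]$ be a random variable that equals 1 whenever $Y\ne\operatorname{sgn}f(X)$. Then*
$$\mathbb E[\alpha\,\omega_f\,Yg(X)]\ge\tfrac12\mathcal I(f)-110\,pM\varepsilon .$$

**Proof.** Lemma 2 with $E=\{i:\omega_i|G_i|>MB\}$ gives $\sum_i(\omega_i|G_i|-MB)_+\le I/4$. By part 1 of lemma 1,
$$\omega_f|g(X)|\le\frac{(\omega_J|G_J|-MB)_+}{N\pi_J}+2MB.$$
By equation 3.1, the first term has expectation at most $\mathcal I(f)/4$. The event $\mathcal E=\{Y\ne\operatorname{sgn}g(X)\}$ has probability at most $\varepsilon$, and $\varepsilon^{-1/p}=e$. Hölder's inequality therefore yields
$$\mathbb E[\omega_f|g(X)|\mathbf 1_{\mathcal E}]\le\tfrac14\mathcal I(f)+20\,pM\varepsilon^{1-1/p}\le\tfrac14\mathcal I(f)+55\,pM\varepsilon .$$
Outside $\mathcal E$, we have $Yg(X)=|g(X)|$, and $\alpha=1$ wherever the signs of $f$ and $g$ differ. Hence
$$\mathbb E[\alpha\,\omega_fYg(X)]\ge\mathcal I(f)-2\,\mathbb E[\omega_f|g(X)|\mathbf 1_{\mathcal E}],$$
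and the claim follows. $\square$

**3.2 From Weighted Error to Misclassification Error.** With constant weights, a boundary displaced by $t$ has weighted error of order $t^2$. This is the source of the usual square root. Our weights lower the exponent from 2 to $1+a$.

**Lemma 3.** *If $G$ is transversal, then*
$$\frac{|D|}N\le\frac4N+\Big(\frac{2000\,I}{\rho N}\Big)^{1/(1+a)}.$$

**Proof.** Let $n=|D|$; we may assume $n\ge4$. The set $D'=\{i\in D:|i-t_0|\ge n/4\}$ has at least $n/2-1\ge n/4$ elements. It therefore suffices to prove that
$$\omega_i|G_i|\ge\frac{\rho}{416}\Big(\frac nN\Big)^a\qquad\text{for all }i\in D'. \tag{3.2}$$
If $n\ge N/16$, this follows from $\omega_i\ge1$ and $|G_i|\ge\rho/64$.

Let $n<N/16$. The sequence $\operatorname{sgn}G$ is a step with cut $\tau^*\in[t_0-1,t_0]$. Since $N\ge16$, we have $\min\{\tau^*,N-\tau^*\}\ge3N/16$. Every step of the opposite orientation differs from $\operatorname{sgn}G$ in at least that many places. By its optimality, $h$ differs from $\operatorname{sgn}G$ in at most $2n<N/8$ places.

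Thus $h$ has the same orientation as $\operatorname{sgn}G$, with $|\tau-\tau^*|\le2n$ and $r\ge N/16$. For $i\in D'$, we obtain $k_i\le|i-t_0|+2n+1\le13|i-t_0|$. Consequently,
$$\omega_i|G_i|\ge\Big(\frac N{208|i-t_0|}\Big)^{1-a}\frac{\rho|i-t_0|}N\ge\frac\rho{208}\Big(\frac n{4N}\Big)^a.$$
This implies equation 3.2 because $4^a\le2$. $\square$

**Proposition 2.** *If a random function $f$ satisfies $\mathbb E\,\mathcal I(f)\le222\,pM\varepsilon$, then*
$$\mathbb E\,\mathcal R(f)\le\frac{C\Lambda}{\kappa^2}\,\varepsilon\,e^{6\sqrt{\log(1/\varepsilon)}}+\zeta . \tag{3.3}$$

**Proof.** First fix $f$, and split the set $\{\operatorname{sgn}f\ne\operatorname{sgn}g\}$ into three parts. The part where $|g|\ge\rho$ has mass at most $\mathcal I(f)/\rho$. The part where $|g|<\rho$ and $|\nabla g|<\kappa$ has mass at most $\zeta$, because $\rho\le\kappa$. For the remaining part $Q$, lemma 1 gives
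$$\mu(Q)\le100\,\mathbb E\big[\mathbf 1\{G\text{ transversal}\}\,|D|/N\big]+50\varepsilon.$$
Lemma 3, equation 3.1, and Jensen's inequality now imply
$$\mathcal R(f)\le\zeta+C\Big(\varepsilon+\mathcal I(f)/\rho+\big(\mathcal I(f)/\rho\big)^{1/(1+a)}\Big).$$

The right-hand side is concave and increasing in $\mathcal I(f)$. After taking expectations, we may therefore replace $\mathcal I(f)/\rho$ by $t=222\,pM\varepsilon/\rho$. Since $t\ge\varepsilon$, we have $t^{1/(1+a)}\le t\varepsilon^{-a}$. Finally,
$$t\varepsilon^{-a}\le\frac{C\Lambda}{\kappa^2}\,\varepsilon\,p^2e^{(1+\log100)\sqrt p}.$$
As $1+\log100<5.7$, the factor $p^2$ is absorbed and equation 3.3 follows. $\square$

**3.3 Generalization Ability of Fixed Points.**

**Theorem 1.** *If $\lambda\|g\|_{\mathcal K}^2\le\varepsilon^3/8$, then every fixed point of equation 2.1 satisfies equation 3.3.*

**Proof.** Comparison with $f'=0$ gives $\lambda\|f\|_{\mathcal K}^2\le N\le2/\varepsilon$. The one-sided derivative of the objective at $f$ in the direction $g$ is nonnegative. Hence
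$$\mathbb E[\alpha\,\omega_fYg(X)]\le2\lambda\langle f,g\rangle_{\mathcal K}\le2\sqrt{\lambda N}\,\|g\|_{\mathcal K}\le\varepsilon$$
for some $\alpha\in\{0,1\}$ that equals 1 whenever $Yf(X)<1$. Proposition 1 gives $\mathcal I(f)\le222\,pM\varepsilon$, and proposition 2 completes the proof. $\square$

## 4 Computational Algorithm and Convergence Analysis

Theorem 1 does not assert that a fixed point exists or that plain iteration finds one. We now attain the same bound from a finite sample without either fact.

**4.1 An Iteratively Reweighted Algorithm.**

---

**Algorithm 1: Geometrically Reweighted Kernel Perceptron.**

**Input:** independent copies $(X_j,Y_j)_{j=1}^m$ of $(X,Y)$, kernel $\mathcal K$, and parameters $\varepsilon,\kappa$.

Set $f_0=0$. **For** $j=1,\dots,m$:

- If $Y_j=\operatorname{sgn}f_{j-1}(X_j)$, set $f_j=f_{j-1}$.
- Otherwise, draw a fresh probe through $X_j$, compute its weight $\omega=\omega_{f_{j-1}}$, and set $f_j=f_{j-1}+\omega\,Y_j\,\mathcal K(X_j,\cdot)$.

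**Output:** $\hat f$, chosen uniformly at random from $f_0,\dots,f_{m-1}$.

---

The closest step is found with prefix sums. The algorithm thus uses $O(m^2N)$ kernel evaluations and arithmetic operations, and at most $mN$ probe points. These points have a closed form in case B and for gaussian inputs. For other densities in case A, we assume that the trajectory can be evaluated exactly.

**4.2 Convergence Analysis.**

**Theorem 2.** *Under assumptions 1 and 2, if $m\ge4\|g\|_{\mathcal K}^2\,\varepsilon^{-4}$, then the output $\hat f\in\mathcal H_{\mathcal K}$ of algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le\frac{C\Lambda}{\kappa^2}\,\varepsilon\,e^{6\sqrt{\log(1/\varepsilon)}}+\zeta .$$
*The constant $C$ is absolute. In particular, it depends on neither the kernel nor the dimension.*

**Proof.** We use the argument of Novikoff (1962), with proposition 1 in place of separability. An update occurs only if $Y_jf_{j-1}(X_j)\le0$. Hence
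$$\|f_j\|_{\mathcal K}^2\le\|f_{j-1}\|_{\mathcal K}^2+N^2\mathcal K(X_j,X_j),$$
and so $\mathbb E\|f_m\|_{\mathcal K}\le N\sqrt m$.

The $j$th example and its probe are independent of $f_{j-1}$. Applying proposition 1 conditionally, with $\alpha$ the indicator of an update, we obtain
$$N\sqrt m\,\|g\|_{\mathcal K}\ge\mathbb E\langle f_m,g\rangle_{\mathcal K}\ge\sum_{j=1}^m\Big(\tfrac12\,\mathbb E\,\mathcal I(f_{j-1})-110\,pM\varepsilon\Big).$$
Since $N\le2/\varepsilon$, dividing by $m$ gives $\mathbb E\,\mathcal I(\hat f)\le220\,pM\varepsilon+2\varepsilon\le222\,pM\varepsilon$. Proposition 2 completes the proof. $\square$

The norm $\|g\|_{\mathcal K}$ affects only the sample size. The error is governed by the geometry of the target, however rich the RKHS is.

Random flips can be tolerated in addition to the arbitrary noise. Suppose that we observe $\tilde Y$, obtained by flipping $Y$ independently with a known probability $\eta<1/2$. In every round, use the increment
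$$\frac\omega2\Big(\frac{\tilde Y_j}{1-2\eta}-\operatorname{sgn}f_{j-1}(X_j)\Big)\mathcal K(X_j,\cdot).$$
It has the same conditional mean as the increment in algorithm 1, and its coefficient is at most $N/(1-2\eta)$ in absolute value. The proof then applies in expectation, and theorem 2 holds with $m$ multiplied by $(1-2\eta)^{-2}$.

## 5 The Limits of Reweighting

In this section we give reweighting algorithms access to exact expectations.

**Definition 3.** *A reweighting scheme starts from $f_0=0$. In round $k$, it chooses a bounded weight $\omega\ge0$ and takes $f_{k+1}$ to be either*

- *a linear combination of $f_0,\dots,f_k$ and $\mathbb E[\omega Y\mathcal K(X,\cdot)]$, or*
- *a minimizer of $\mathbb E[\omega\,\ell(Yf(X))]+\lambda\|f\|_{\mathcal K}^2$, with or without an unpenalized offset, for some convex $\ell\ge0$ and some $\lambda>0$.*

*The scheme is margin based if $\omega$ depends on the example only through $Y$ and $f_0(X),\dots,f_k(X)$. It is geometric if $\omega$ depends on the example only through $Y$ and the functions $f_0(X+\cdot),\dots,f_k(X+\cdot)$. Independent randomization is allowed, and all choices may change from round to round.*

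Margin-based schemes include convex SVMs, gradient descent on any Lipschitz margin loss, and the algorithm of Feng et al. (2016) started from the L2-SVM, with any schedule for its scale parameter. In case B, the population version of algorithm 1 is a geometric scheme, and the proof of theorem 2 applies to it.

**Theorem 3.** *Let $\mu$ have density $\frac14e^{-|x_1|-|x_2|}$ on $\mathbb R^2$, and let $\varepsilon$ be sufficiently small. For each statement below, there are a kernel, a conditional law of $Y$, and a target $g$ satisfying assumption 2 in case B, with $\|g\|_{\mathcal K}\le C$, $\kappa=c/p^2$, and $\zeta\le\varepsilon$, for which the statement holds:*

1. *Every iterate of every margin-based scheme has $\mathcal R(f_k)\ge c\sqrt\varepsilon$.*
2. *Every iterate of every geometric scheme has $\mathcal R(f_k)\ge\varepsilon\,e^{\frac14\sqrt{\log(1/\varepsilon)}}$.*

On all problems with these parameters, theorem 2 gives an error of at most $C\varepsilon e^{7\sqrt{\log(1/\varepsilon)}}$. The two bounds thus agree up to the constant in the exponent. As in Long and Servedio (2010) and Daniely et al. (2014), the constructions let a few mislabeled points of high leverage cancel the signal.

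**5.1 A Common Construction.** We use two functions $u$ and $v$, with $u$ even in $x_2$ and $v$ an odd function of $x_2$ alone. Set
$$\mathcal K(x,x')=c_0\big(1+u(x)u(x')+v(x)v(x')\big),\qquad g=c_1(u+v)/p.$$
In both examples, $u$, $v$, and their first two derivatives are bounded by $C(1+|x_1|)$, whose $L^p$ norm is $O(p)$. Small absolute constants $c_0$ and $c_1$ therefore give $\mathbb E\,\mathcal K(X,X)\le1$, $\|S_g\|_{L^p}\le1$, and $\|g\|_{\mathcal K}\le C$. We take $\kappa=c_1/(2p^2)$.

**Lemma 4.** *Suppose that $\mathbb E[Yv\mid u]=0$. Then all iterates of a margin-based scheme lie in $\operatorname{span}\{1,u\}$. If $u(x)=x_1$, the same holds for geometric schemes.*

**Proof.** Symmetry gives $\mathbb E[v\mid u]=0$, and so $\mathbb E[v\mid u,Y]=0$. Suppose that $f_0,\dots,f_k$ lie in $\operatorname{span}\{1,u\}$. After averaging over the randomization, $\omega$ is a function of $(u,Y)$. Thus $\mathbb E[\omega Y\mathcal K(X,\cdot)]$ has no component along $v$.

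In the convex problem, deleting a nonzero component along $v$ does not increase the loss, by the conditional Jensen inequality. It strictly decreases the penalty, so the minimizer has no such component. $\square$

Write $w=|x_2|$, which is standard exponential. Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. At points with the clean label $Y=\operatorname{sgn}g$, the average of $Yv$ over the two signs of $x_2$ equals, almost everywhere,
$$|v|\,\mathbf 1\{|v|>|u|\}. \tag{5.1}$$

**5.2 Margin-Based Weights.** We prove part 1 of theorem 3. Let $\delta=(\varepsilon/e^3)^{1/2}$ and
$$u=x_1\big(1-(1-\delta)\chi(w-p-1)\big),\qquad v=\operatorname{sgn}(x_2)\big(\delta\chi(w)+(1-\delta)\chi(w-p)\big).$$
For $w\le p+1$, we have $\partial_1(u+v)=1$. For $w>p+1$, we have $|v|=1$, so $|u+v|<1/2$ implies $\partial_1(u+v)>1/(2|x_1|)$. Hence $\zeta\le\mathbb P(|X_1|>p)=\varepsilon$.

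Use clean labels for $w\le p$ and fair coins for $p<w\le p+2$. For $w>p+2$, set $\mathbb E[Y\mid x]=-q(u)\operatorname{sgn}(x_2)$, with $q$ to be chosen. Then $\mathcal R(g)\le e^{-p}=\varepsilon$.

By equation 5.1, the clean region contributes a density between 0 and $(\delta/2)\mathbf 1\{|t|\le\delta\}$ to the signed measure $\mathbb E[Yv;\,u\in dt]$. The region $w>p+2$ has mass $e\delta^2$, and on it $u=\delta x_1$ and $|v|=1$. It contributes the density
$$-q(t)\,\frac{e\delta}2\,e^{-|t|/\delta}.$$
We can thus choose $q(t)\in[0,1]$ so that the two contributions cancel, and lemma 4 applies.

The set $\{|x_1|<\delta,\ 1\le w\le2\}$ has mass at least $c\delta$. On it, $Y=\operatorname{sgn}(x_2)$ is a fair coin independent of $u$. Every function of $u$ therefore has error at least $c\delta$, which is of order $\sqrt\varepsilon$. $\square$

**5.3 Geometric Weights.** We prove part 2 of theorem 3. Let $T$ be large, and put
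$$\beta=\sqrt{3/T},\qquad\delta=e^{-(1-\beta)T},\qquad\varepsilon=\frac{2\delta}\beta\,e^{-1/(2\beta)}.$$
Every sufficiently small $\varepsilon$ arises in this way, and $\log(1/\varepsilon)\sim T$. Take $u=x_1$ and
$$v=\operatorname{sgn}(x_2)\,\chi(w)\,\delta e^{(1-\beta)w}\qquad\text{for }w\le T,$$
continued to $w>T$ so that $v$ and its first two derivatives are bounded by absolute constants. Since $\partial_1(u+v)=1$, we have $\zeta=0$.

For $t=x_1$ with $|t|<1$, let $w_t=(\log(|t|/\delta))_+/(1-\beta)$. Then $|v|>|t|$ is possible only if $w\ge w_t$. The labels are clean except in three regions:

- If $w>T$, then $Y$ is a fair coin.
- If $|t|<1$, $w_t>T-2/\beta$, and $w_t<w\le T$, then $Y$ is a fair coin.
- If $|t|<1$, $w_t\le T-2/\beta$, and $w_t+1/(2\beta)<w\le T$, then $\mathbb E[Y\mid x]=-q(t)\operatorname{sgn}(x_2)$.

By equation 5.1, $\mathbb E[Yv\mid X_1=t]=0$ unless $|t|<1$ and $w_t\le T-2/\beta$. For such $t$, the clean labels contribute a nonnegative amount of at most
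$$\delta\int_{w_t}^{w_t+1/(2\beta)}e^{-\beta w}\,dw=\frac\delta\beta\,e^{-\beta w_t}\big(1-e^{-1/2}\big).$$
The third region contributes $-q(t)$ times
$$\delta\int_{w_t+1/(2\beta)}^{T}e^{-\beta w}\,dw\ge\frac\delta\beta\,e^{-\beta w_t}\big(e^{-1/2}-e^{-2}\big).$$
Since $e^{-1/2}-e^{-2}>1-e^{-1/2}$, some $q(t)\in[0,1]$ makes the two cancel. Lemma 4 therefore applies.

The first two regions together have mass at most $e^{-T+2/\beta}=\delta e^{-1/\beta}$. The third has mass at most
$$e^{-1/(2\beta)}\int_0^1e^{-w_t}\,dt\le e^{-1/(2\beta)}\Big(\delta+\int_\delta^\infty(t/\delta)^{-1/(1-\beta)}\,dt\Big)=\frac\delta\beta\,e^{-1/(2\beta)}.$$
Hence $\mathcal R(g)\le\varepsilon$.

For large $T$, the labels on $\{|x_1|<\delta,\ 1\le w\le2\}$ are clean and equal $\operatorname{sgn}(x_2)$. Every function of $x_1$ therefore has error at least
$$c\delta=\frac{c\beta}2\,\varepsilon\,e^{\sqrt{T/12}}.$$
Since $12^{-1/2}>1/4$, this exceeds $\varepsilon e^{\frac14\sqrt{\log(1/\varepsilon)}}$ for large $T$. $\square$

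## 6 Conclusion

We have quantified the robustness that iterative reweighting gives a kernel classifier under arbitrary label noise. Changing the margin loss cannot improve the worst-case order $\sqrt\varepsilon$. Computing the weights from the geometry of the boundary gives $\varepsilon\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ for smooth nondegenerate targets, with an upper bound that holds for every kernel.

The bounds are asymptotic, and we have not optimized their constants. The lower bounds concern the population-level schemes of definition 3 and are not statements of computational hardness. It remains open whether another polynomial-time method attains $O(\varepsilon)$ for general kernels, and whether corrupted inputs can be tolerated at the same rate.

## Appendix: Proof of Lemma 1

*Part 1.* In case A, conservation of energy and the lower bound on $V$ make the flow defined for all times. By Liouville's theorem, it preserves $\mu\otimes\mathcal N(0,I)$. Conditionally on $J$, the pair $(Z(\theta),Z'(\theta))$ thus has this law for every $\theta$. Hence $Z$ is independent of $J$, and $N\pi_i=1$.

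In case B, a translation of variables shows that $\pi_i\propto e^{-V(Z_i)}$. Thus $\pi_i/\pi_j\le e^{Ls|i-j|/N}$, where $Ls\le1/96$. In both cases,
$$\tfrac12\le N\pi_i\le2,\qquad|N\pi_{i+1}-N\pi_i|\le1/N. \tag{A.1}$$

*Part 2.* Let $\varphi=g\circ Z$. We claim that for every $\theta$, the variables $\varphi(\theta)$, $\varphi'(\theta)$, and $\varphi''(\theta)$ have $L^p$ norm at most $2p$.

In case B, each of them is bounded by $S_g(Z(\theta))$. The point $Z(\theta)$ is an independent shift of $X$ of length at most $s$, so its density is at most $e^{Ls}e^{-V}$. The claim follows.

In case A, we have $\varphi'=\nabla g(Z)\cdot Z'$ and
$$\varphi''=\big(Z'^{\top}\nabla^2g(Z)Z'-\Delta g(Z)\big)+(\Delta g-\nabla V\cdot\nabla g)(Z).$$
Given $Z(\theta)$, the vector $Z'(\theta)$ is standard gaussian, and the first bracket has $L^2$ norm $\sqrt2\,\|\nabla^2g(Z(\theta))\|_F$. A polynomial $P$ of degree $k$ in gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$ for $p\ge2$ (Janson, 1997, chap. 5). Therefore $\|\varphi\|_{L^p}\le1$, $\|\varphi'\|_{L^p}\le\sqrt p$, and $\|\varphi''\|_{L^p}\le\sqrt2(p-1)+1\le2p$. This proves the claim.

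Now set
$$\Gamma=\int_0^s|\varphi''(\theta)|\,d\theta,\qquad B=2\big(|\varphi(0)|+|\varphi'(0)|+\Gamma\big).$$
Then $\|\Gamma\|_{L^p}\le2ps\le\kappa\nu/12$ and $\|B\|_{L^p}\le10p$. Both $|\varphi|$ and $|\varphi'|$ are at most $B/2$ on $[0,s]$. Equation A.1 gives $|G_i|\le B$ and
$$|G_{i+1}-G_i|\le\frac{sB}N+\frac B{2N}\le\frac BN.$$

*Part 3.* Condition on $X\in Q$. The variable $\varphi'(\theta_J)=\nabla g(X)\cdot\xi$ has second moment $\nu^2|\nabla g(X)|^2\ge\kappa^2\nu^2$. Its fourth moment is at most three times the square of its second moment. By the Paley-Zygmund inequality, $|\varphi'(\theta_J)|\ge\kappa\nu/2$ with probability at least $3/16$. Independently, $J\in[3N/8,5N/8]$ with probability at least $1/8$. Both events therefore occur with conditional probability at least $1/50$.

Suppose that they occur and that $\Gamma\le\kappa\nu/4$. Then $\varphi'$ has constant sign, and $|\varphi'|\ge\kappa\nu/4$ on $[0,s]$. Since $|\varphi(\theta_J)|<\rho=(\kappa\nu/4)(s/8)$, the function $\varphi$ has a zero within $s/8$ of $\theta_J$. Write this zero as $st_0/N$. Then $t_0\in[N/4,3N/4]$ and $|G_i|\ge4\rho|i-t_0|/N$, so $G$ is transversal.

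Markov's inequality gives $\mathbb P(\Gamma>\kappa\nu/4)\le3^{-p}\le\varepsilon$. Hence
$$\mathbb P(X\in Q,\ G\text{ transversal})\ge\mu(Q)/50-\varepsilon,$$
which completes the proof. $\square$

## References

Awasthi, P., Balcan, M.-F., & Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, *63*(6), article 50.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., & Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. In *Advances in neural information processing systems, 37*.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *Advances in neural information processing systems, 33*.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proceedings of the 27th Conference on Learning Theory*.

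Diakonikolas, I., Kane, D. M., Kontonis, V., Liu, S., & Zarifis, N. (2024). Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. In *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2018). Learning geometric concepts with nasty noise. In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Diakonikolas, I., Kontonis, V., Tzamos, C., & Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. In *Advances in neural information processing systems, 33*.

Feng, Y., Yang, Y., Huang, X., Mehrkanoon, S., & Suykens, J. A. K. (2016). Robust support vector machines for classification with nonconvex and smooth losses. *Neural Computation*, *28*, 1217–1247.

Frei, S., Cao, Y., & Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. In *Proceedings of the 38th International Conference on Machine Learning*.

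Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge: Cambridge University Press.

Ji, Z., Ahn, K., Awasthi, P., Kale, S., & Karp, S. (2022). Agnostic learnability of halfspaces via logistic loss. In *Proceedings of the 39th International Conference on Machine Learning*.

Kane, D. M. (2011). The gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, *20*(2), 389–412.

Klivans, A. R., O'Donnell, R., & Servedio, R. A. (2008). Learning geometric concepts via gaussian surface area. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*(3), 287–304.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov chain Monte Carlo*. Boca Raton, FL: CRC Press.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata* (pp. 615–622).

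Zhang, J., Zhu, J., Niu, G., Han, B., Sugiyama, M., & Kankanhalli, M. (2021). Geometry-aware instance-reweighted adversarial training. In *International Conference on Learning Representations*.

Zheng, Z. (2026). *Proper agnostic learning of affine halfspaces under log-concave marginals*. arXiv:2611.04344
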